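# Kubo–Mori Transport Gives the Minimum Work for Rapidly Driven, Weakly Damped Quantum Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two delta-function kicks have been proposed as the universal minimum-work protocol for rapidly driven inertial systems, including quantum ones. I determine the minimum work for a quantum particle in an oscillator bath, without assuming a master equation or a form for the protocol. The result holds in any dimension, at any positive temperature, for smooth anharmonic traps of quadratic growth, in the limit where the friction $\gamma$ and the duration $\tau$ vanish at a fixed ratio. The bath has a power-law cutoff at a frequency proportional to $1/\tau$, and the strength and speed of the controls are unrestricted. The minimum is the value of a noncommutative transport problem. Momentum-independent forces approach it, and adding arbitrary unitary pulses does not lower it. When the cutoff is subsequently removed, the transport cost becomes $\gamma/\tau$ times the squared Kubo–Mori norm of the displacement operator. To leading order in $\tau/\gamma$, the two-kick formula then gives the optimal saved work if and only if the change in force is uniform. For stiffening a harmonic trap of frequency $\omega$, it is too small by the factor $(\beta\hbar\omega/2)\coth(\beta\hbar\omega/2)$, which diverges at low temperature.

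---

The least work needed to change a trap in a given time is well understood for classical Brownian particles. Overdamped optimal protocols jump at their endpoints [1,2], and with full control of the potential the problem is one of optimal transport [3]. Inertial particles obey a transport bound of the same form [4], and in harmonic traps their optimal protocols contain delta-function kicks [5]. Blaber [6] recently extended the kicks to general potentials. Optimizing one kick at each end of a short protocol, he found that the work saved relative to a sudden switch is

$$W_{\rm saved}\simeq\frac{\tau}{4\gamma}\big\langle|\Delta F|^2\big\rangle . \tag{1}$$

Here $\tau$ is the duration, $\gamma$ is the friction coefficient, and $\Delta F$ is the change in force. Using a semiclassical master equation, he argued that the same protocol is optimal for quantum Brownian motion.

A master equation is a doubtful starting point once $\tau$ is shorter than the thermal time $\beta\hbar$, and little is known without one. Existing theories of quantum optimal control [7], rapid driving [8] and thermodynamic optimal transport [9] are Markovian. Beyond that setting there are results for slow driving [10], weak driving [11] and translated harmonic traps [12,13], as well as trade-off inequalities [14] and numerical optima for two-level systems [13]. I know of no exact minimum over all protocols for a rapidly driven anharmonic quantum system coupled to a Hamiltonian bath.

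In this letter I obtain such a minimum for the Caldeira–Leggett model [15]. Equation (1) depends on $\gamma$ and $\tau$ only through $\mu=\gamma/\tau$, so I hold $\mu$ fixed and let both vanish. The answer is exact for every $\mu$ and for arbitrarily large changes of the trap. It shows that a quantum state can be deformed at a lower frictional cost than a classical ensemble with the same position distribution.

*Caldeira–Leggett dynamics*—Set $\hbar=1$. A particle with position $x\in\mathbb R^d$ is coupled to $N$ oscillators per Cartesian component:

$$H(t)=\frac{p^2}{2m}+V(x,t)+\sum_{k=1}^N\omega_k\,c_k^\dagger c_k,\qquad c_k=b_k-g_kx . \tag{2}$$

Vector indices are suppressed, and squares are summed over components. With $h=N^{-1/2}$ and $z_k=kh$, we take

$$\omega_k=z_k/\tau,\qquad \nu_k\equiv\omega_kg_k^2=\frac\mu\pi\,j(z_k)\,h . \tag{3}$$

As $N\to\infty$, the weights $\nu_k$ converge to the measure $d\nu=(\mu/\pi)j(z)\,dz$. The friction kernel becomes $(2\gamma/\pi)\int_0^\infty j(\omega\tau)\cos\omega t\,d\omega$, with $\gamma=\mu\tau$. The cutoff function $j$ is continuous, has $j(0)=1$, and for some constants $C$ and $a$ satisfies

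$$C^{-1}(1+z)^{-a}\le j(z)\le C(1+z)^{-3}. \tag{4}$$

An example is $(1+z^2)^{-2}$. The *Ohmic limit* replaces $j(z)$ by $j(z/\Lambda)$ and sends $\Lambda\to\infty$.

Call a real smooth function *admissible* if each of its derivatives of order two or more is bounded. The initial and final potentials $V_0,V_{\rm f}$ are admissible and bounded below by $c|x|^2-C$, with $c>0$. They need not be convex. Write $H_0,H_{\rm f}$ for the corresponding Hamiltonians of the particle alone. The Gibbs state of $H_0$ at inverse temperature $\beta<\infty$ is

$$\rho=\sum_{n\ge0}r_n|n\rangle\langle n|,\qquad r_n\propto e^{-\beta E_n},\qquad E_0\le E_1\le\cdots .$$

A *potential protocol* has two ingredients. The first is a potential $V(x,t)$ on $0<t<\tau$, piecewise continuous in $t$ and uniformly admissible. The second is a finite number of kicks $e^{i\theta(x)}$, with $\theta$ admissible. A *general protocol* may also apply finitely many other unitaries to the particle. These are only required to act continuously on Schwartz functions and on the finite-energy space $\mathcal H_+$, whose norm is

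$$\|f\|_+^2=\|f\|^2+\|xf\|^2+\|pf\|^2 .$$

Protocols may depend on $\tau$ in any way, with no restriction on their strength or number of pulses. They do not depend on $N$.

Particle and bath start in their joint Gibbs state $\varrho$. For a protocol with propagator $\mathcal U$, the mean work is the change in total energy,

$$W=\limsup_{N\to\infty}\Big[\operatorname{tr}\big(\mathcal U\varrho\,\mathcal U^\dagger H^{\rm tot}_{\rm f}\big)-\operatorname{tr}\big(\varrho H_0^{\rm tot}\big)\Big], \tag{5}$$

where $H^{\rm tot}_{0,\rm f}$ is Eq. (2) with $V=V_{0,\rm f}$. All results are unchanged if $\liminf$ is used.

*Minimum work as quantum transport*—Let $s=t/\tau$. For a bounded measurable function $\phi$ on $[0,1]$, we define integrals against $d\phi$ by integration by parts. In particular,

$$\tilde\phi(z)=\int e^{izs}d\phi=e^{iz}\phi(1)-\phi(0)-iz\int_0^1e^{izs}\phi(s)\,ds .$$

The bath enters the answer through one function of two populations,

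$$\ell(r,r')=\inf_\phi\ \frac12\int_0^\infty\Big[r\,|\tilde\phi(z)|^2+r'\,|\tilde\phi(-z)|^2\Big]d\nu(z), \tag{6}$$

where $\phi$ is complex, $\phi(0)=0$ and $\phi(1)=1$. For an isometry $v$ of $L^2(\mathbb R^d)$ such that $v\rho v^\dagger$ has finite energy, let

$$\mathcal J(v)=\operatorname{tr}(v\rho v^\dagger H_{\rm f})-\operatorname{tr}(\rho H_0)+\sum_{l,n}\ell(r_l,r_n)\,\big|\langle l|v^\dagger xv-x|n\rangle\big|^2 . \tag{7}$$

**Theorem 1.** *Fix $m,\beta,\mu,V_0,V_{\rm f}$ and $j$ as above, and let $\tau\to0$ with $\gamma=\mu\tau$. The infimum of $W$ over potential protocols and the infimum over general protocols both converge to $\min_v\mathcal J(v)$.*

The Kubo–Mori norm of a self-adjoint operator $K$ is defined with the logarithmic mean:

$$\|K\|_\rho^2=\sum_{l,n}L(r_l,r_n)|K_{ln}|^2,\qquad L(r,r')=\frac{r-r'}{\ln r-\ln r'},\qquad L(r,r)=r .$$

**Theorem 2.** *In the Ohmic limit, taken after the limit of Theorem 1, $\ell\to\mu L$ and the minimum work converges to*

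$$W^*=\min_v\Big\{\operatorname{tr}(v\rho v^\dagger H_{\rm f})-\operatorname{tr}(\rho H_0)+\frac\gamma\tau\,\big\|v^\dagger xv-x\big\|_\rho^2\Big\}. \tag{8}$$

The proofs are in the Supplemental Material. They rest on the fact that the bath responds linearly to the Heisenberg position $X(s)$, whatever the control. Up to a vanishing error, the heat is

$$\int_0^\infty\big\langle\tilde X(z)^\dagger\tilde X(z)\big\rangle\,d\nu(z). \tag{9}$$

For a fixed weakly coupled drive, spectral overlaps of this kind are familiar from perturbation theory [16]. Here Eq. (9) must hold uniformly over protocols of unbounded strength, so the proof is nonperturbative.

Only positive frequencies enter Eq. (9), because modes of frequency $1/\tau$ start in their ground state. If the operators $X(s)$ commute with one another, both signs of frequency carry equal weight. The least Ohmic cost is then the classical one, $\mu$ times the mean squared displacement. In general, the matrix element $X_{ln}$ is charged with weight $r_n$ at positive frequency and, through its conjugate $X_{nl}$, with weight $r_l$ at negative frequency. It pays to shift its spectrum to the cheaper side, and the finite duration limits how far this can go. In the Ohmic limit the optimum is a logarithmic chirp,

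$$\frac{dX_{ln}}{dt}\ \propto\ \Big(\frac t{\tau-t}\Big)^{i\beta(E_l-E_n)/2\pi}. \tag{10}$$

This is Heisenberg evolution under $H_0$, run at the rate $\beta T_\diamond(t)$, where $T_\diamond=\tau/[2\pi t(\tau-t)]$. The same $T_\diamond$ is the local temperature of a conformal vacuum restricted to an interval of length $\tau$ [17,18]. One may read Eq. (10) as keeping the particle in detailed balance with the vacuum that it sees during the protocol.

*Translated and deformed traps*—Let $W^*_{\rm saved}=\langle V_{\rm f}-V_0\rangle-W^*$ and $\Delta F=-\nabla(V_{\rm f}-V_0)$, with averages taken in $\rho$. Equation (1) predicts that $4\mu W^*_{\rm saved}\to\langle|\Delta F|^2\rangle$ as $\mu\to\infty$.

**Corollary.** *The minimum (8) has the following properties.*

*(i) If $\Delta F$ is constant in space, then $4\mu W^*_{\rm saved}\to|\Delta F|^2$ as $\mu\to\infty$.*

*(ii) Otherwise,*
$$\liminf_{\mu\to\infty}4\mu W^*_{\rm saved}\ \ge\ \frac{\langle|\Delta F|^2\rangle^2}{\|\Delta F\|_\rho^2}\ >\ \langle|\Delta F|^2\rangle .$$

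*(iii) If $V_0=m\omega^2|x|^2/2$ and $V_{\rm f}=V_0+\Delta k\,|x|^2/2$ with $\Delta k>0$, then*
$$\lim_{\mu\to\infty}4\mu W^*_{\rm saved}=\frac{\beta\omega}2\coth\Big(\frac{\beta\omega}2\Big)\,\langle|\Delta F|^2\rangle. \tag{11}$$

*(iv) For each fixed $\mu$, with the minimum taken over unit vectors $\psi\in\mathcal H_+$,*
$$\lim_{\beta\to\infty}W^*=\min_\psi\Big\{\langle\psi|H_{\rm f}|\psi\rangle+\mu\big|\langle\psi|x|\psi\rangle-\langle0|x|0\rangle\big|^2\Big\}-E_0 . \tag{12}$$

Case (i) includes the example of Ref. [6], a harmonic trap dragged across a fixed landscape, and confirms Eq. (1) for it. By (ii), Eq. (1) underestimates the optimum for every nonuniform change of force. By (iv), friction at zero temperature charges only for moving the mean position. If the two ground states have the same mean, $W^*$ tends to the difference of their energies, however large $\gamma/\tau$ is.

*Discussion*—Equation (8) is a quantum counterpart of the transport formula for classical minimum work [3]. Quadratic transport costs for quantum states have been defined before [19,20] and can be lower than their classical analogs [21]. The logarithmic mean also appears in the Carlen–Maas metric [22] and in the thermodynamic length of slow processes [23]. Here it is derived from a Hamiltonian bath, for fast processes of any amplitude. The result does not contradict Ref. [6] for the semiclassical equation used there. It shows that Eq. (1) does not carry over to the underlying model when $\tau\ll\beta\hbar$.

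Three restrictions should be kept in mind. The theorems concern the joint limit $\gamma,\tau\to0$, and the limit $\tau\to0$ at fixed $\gamma$ remains open. The limits are taken in the order $N$, $\tau$, $\Lambda$, and then $\mu$ or $\beta$, with no claim of uniformity. Finally, the protocols constructed below use many pulses that are much faster than the bath cutoff. I have not determined how much of the gain survives a bandwidth limit. A resistively damped superconducting circuit, in which $\beta\hbar\omega$ is large, would be a natural setting for that question.

## Supplemental Material

For operators, $\|\cdot\|$ and $\langle A,B\rangle=\operatorname{tr}A^\dagger B$ denote the Hilbert–Schmidt norm and inner product. The norm $\|\cdot\|_+$ is defined as for vectors. Let $\rho_B$ be the Gibbs state of $H_B=\sum_k\omega_kb_k^\dagger b_k$, with occupation numbers $\bar n_k$, and put

$$\Psi=\sqrt\varrho,\qquad \Omega=\sqrt\rho\otimes\sqrt{\rho_B}.$$

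At finite $N$, Eq. (2) is a Schrödinger operator with an admissible potential. Its propagator preserves Schwartz functions [24], and $\Psi$ has a Schwartz kernel. This justifies the algebra with unbounded operators below.

We take $\tau$ small, and then $N$ as large as needed given $\tau$ and the protocol. Mode sums can therefore be estimated by

$$\sum_k\nu_kf(\omega_k)\to\frac{\mu\tau}\pi\int_0^\infty f(\omega)\,j(\omega\tau)\,d\omega .$$

Constants $C$ do not depend on $\tau$, $N$ or the protocol. In Sec. V they may depend on a fixed list of gates.

### I. The optimal chirp and the transport problem

Write $\hat w(z)=\int e^{izs}w(s)\,ds$.

**Lemma 1.** *For $r,r'>0$, the minimum of*
$$\frac1{2\pi}\int_0^\infty\big[r|\hat w(z)|^2+r'|\hat w(-z)|^2\big]dz$$
*over $w\in L^2(0,1)$ with $\int w=1$ is $L(r,r')$. The minimizer is proportional to $w_0(s)=[s/(1-s)]^{i\vartheta}$, where $2\pi\vartheta=\ln(r/r')$.*

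*Proof.* For $r=r'$, use Plancherel's theorem and the Cauchy–Schwarz inequality. For $r\ne r'$ we use the classical diagonalization of the finite Hilbert transform [25]. The functional equals $\langle w,(r\Pi_++r'\Pi_-)w\rangle$, where $\Pi_\pm$ projects onto $\pm z>0$.

The function $F(\zeta)=[\zeta/(\zeta-1)]^{i\vartheta}$ is bounded and analytic off $[0,1]$, and $F=1+i\vartheta/\zeta+O(\zeta^{-2})$ at infinity. Its boundary values on $(0,1)$ from above and below are $F_\pm=e^{\pm\pi\vartheta}w_0$. The jump $w=F_+-F_-$ is supported on $[0,1]$, and Cauchy's formula gives $\int w=2\pi\vartheta$.

Since $F-1$ lies in the Hardy space of each half-plane, $\Pi_-w=F_+-1$ and $\Pi_+w=1-F_-$. Hence, on $(0,1)$,

$$(r\Pi_++r'\Pi_-)w=r-r'+(r'e^{\pi\vartheta}-re^{-\pi\vartheta})w_0=r-r' .$$

Thus $w/(2\pi\vartheta)$ solves the Euler–Lagrange equation of this strictly convex problem. Its value is $(r-r')/(2\pi\vartheta)=L(r,r')$. ∎

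The function $\ell$ is symmetric and homogeneous of degree one. Using the primitive of the minimizer as $\phi$ in Eq. (6) gives

$$\ell\le\mu\,(\sup j)\,L. \tag{S1}$$

We also use that $L(r,r')\le(r+r')/2$, with equality only at $r=r'$, and that $L(r,r')\to0$ as $r\to0$.

**Lemma 2.** *Let $\chi_i$ be operators on the particle with $\|\chi_i\|_+$ bounded and $\chi_i^\dagger\chi_i\to\rho$ in trace norm. Along a subsequence, $\chi_i\to v\sqrt\rho$ for an isometry $v$, and*
$$\liminf_i\operatorname{tr}(\chi_i^\dagger H_{\rm f}\chi_i)\ge\operatorname{tr}(v\rho v^\dagger H_{\rm f}),\qquad (\chi_i^\dagger x\chi_i)_{ln}\to\sqrt{r_lr_n}\,(v^\dagger xv)_{ln}.$$

*Proof.* Let $P_n$ project onto the levels below $n$. The energy bound makes $\|(1-P_n)\chi_i\|$ uniformly small for large $n$. Convergence of $\chi_i^\dagger\chi_i$ does the same for $\|\chi_i(1-P_n)\|$. So a subsequence converges in norm to some $\chi$ with $\chi^\dagger\chi=\rho$. Because $\rho$ is injective, $\chi=v\sqrt\rho$ with $v$ an isometry. The bounded sequence also converges weakly in the space with norm $\|\cdot\|_+$, which gives the two remaining claims. ∎

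Lemma 2 and Fatou's lemma show that the minima in Theorems 1 and 2 exist.

*Proof of Theorem 2.* Let $\ell_\Lambda$ correspond to $j(z/\Lambda)$. Lemma 1 and dominated convergence give $\limsup\ell_\Lambda\le\mu L$.

For the converse, take near-minimizers $\phi_\Lambda$. The distributions $d\phi_\Lambda$ are supported in $[0,1]$, and by Eq. (4) they are bounded in the Sobolev space $H^{-a/2}$. A subsequence converges weakly to some $w$ supported in $[0,1]$. Then $\tilde\phi_\Lambda\to\hat w$ pointwise, so $\hat w(0)=1$. Fatou's lemma shows that $w\in L^2$ and, with Lemma 1, that $\liminf\ell_\Lambda\ge\mu L$.

For fixed $v$, Eq. (S1) and dominated convergence show that $\mathcal J(v)$ converges to the bracket in Eq. (8). Hence $\limsup_\Lambda\min\mathcal J\le W^*$. Applying Lemma 2 and Fatou's lemma to the minimizers gives the reverse inequality. ∎

Call a self-adjoint operator *simple* if it has finite rank and its range consists of Schwartz functions.

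**Lemma 3.** *The minimum of $\mathcal J$ equals its infimum over the unitaries $e^{iG}$ with $G$ simple.*

*Proof.* We first show that $\mathcal J$ is continuous when $v\sqrt\rho$ converges in $\|\cdot\|_+$. Only the sum in Eq. (7) needs attention. Put $K=v^\dagger xv-x$. By symmetry it suffices to treat the terms with $l\ge n$. By Eq. (S1), each is at most

$$C\,\frac{L(r_l,r_n)}{r_n}\,|(K\sqrt\rho)_{ln}|^2,$$

and the ratio is at most one. The terms with $n\ge n_0$ sum to at most $C\|xv\sqrt\rho\,(1-P_{n_0})\|^2+C\|x\sqrt\rho\,(1-P_{n_0})\|^2$. For large $n_0$ this is uniformly small along a convergent sequence. For $n<n_0$, the ratio tends to zero as $l\to\infty$. The finitely many remaining terms converge.

Next we approximate a given $v$. Let $I:\mathbb C^n\to L^2$ be the inclusion of the first $n$ levels. Choose an $n\times n$ unitary $O$ such that $T=vIO$ satisfies $S\equiv I^\dagger T\ge0$. Since $(I+T)^\dagger(I+T)=2(1+S)$, the operator

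$$R=1-(I+T)(1+S)^{-1}(I+T)^\dagger$$

is a reflection with $RI=-T$. The unitary $U=R(1-P_n-IO^\dagger I^\dagger)$ agrees with $v$ on the first $n$ levels. The operator norm of $(1+S)^{-1}(I+T)^\dagger$ is at most $\sqrt2$, so

$$\|(U-1)(1-P_n)\sqrt\rho\|_+^2\le2r_n\|I+T\|_+^2\le4\sum_{l<n}r_n\Big(\big\||l\rangle\big\|_+^2+\big\|v|l\rangle\big\|_+^2\Big).$$

Because $r_n\le r_l$, the right side tends to zero by dominated convergence. Thus $\|(U-v)\sqrt\rho\|_+\to0$.

Finally, $U=e^{iG}$ with $G$ of finite rank and range in $\mathcal H_+$. Approximating its eigenvectors by Schwartz functions changes $G$ arbitrarily little as an operator on $\mathcal H_+$. ∎

### II. The initial state

On Hilbert–Schmidt operators $\Phi$, define the Araki–Woods operators [26]

$$\alpha_k\Phi=\sqrt{\bar n_k+1}\,b_k\Phi-\sqrt{\bar n_k}\,\Phi b_k,\qquad \tilde\alpha_k\Phi=\sqrt{\bar n_k+1}\,\Phi b_k^\dagger-\sqrt{\bar n_k}\,b_k^\dagger\Phi .$$

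They are independent canonical annihilation operators. Their joint kernel consists of the operators $\chi\otimes\sqrt{\rho_B}$. Let $\mathcal N=\sum_k(\alpha_k^\dagger\alpha_k+\tilde\alpha_k^\dagger\tilde\alpha_k)$.

**Lemma 4.** *As $\tau\to0$, the following hold.*

*(a) $\|\Psi-\Omega\|_+\to0$.*

*(b) $\|\mathcal N^{1/2}\Psi\|\to0$.*

*(c) $c_k\Psi=e^{-\beta\omega_k/2}\Psi b_k+g_kR_k$, with $\|R_k\|\le C/(1+\omega_k)$.*

*(d) Every $B=\sum_ky_kb_k$ satisfies $\|B\Psi\|^2+\|B^\dagger\Psi\|^2\le C\sum_k|y_k|^2(2\bar n_k+1)$.*

*Proof.* (a) Replace $H_0$ by $(1-\epsilon)H_0$. Let $\mathcal F(\epsilon)$ be the resulting total free energy, $\mathcal F_S(\epsilon)$ that of the particle alone, and $\mathcal F_B$ that of $H_B$. At fixed $x$, the operator $\sum\omega_kc_k^\dagger c_k$ is a displaced copy of $H_B$. The partial trace of its Boltzmann factor over the bath is therefore the constant $e^{-\beta\mathcal F_B}$. The Golden–Thompson inequality $\operatorname{tr}e^{-A-B}\le\operatorname{tr}e^{-A}e^{-B}$ [27] then gives

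$$\mathcal F(\epsilon)\ge\mathcal F_S(\epsilon)+\mathcal F_B. \tag{S2}$$

Let $A=i\sum_{\omega_k>1}g_k(b_k-b_k^\dagger)$, and consider the trial state $\sigma=e^{ixA}(\rho\otimes\rho_B)e^{-ixA}$. The conjugation sends $p$ to $p+A$, and $c_k$ to $b_k$ when $\omega_k>1$. So the nonequilibrium free energy of $\sigma$ exceeds $\mathcal F_S(0)+\mathcal F_B$ by

$$\delta_\tau=\frac{\operatorname{tr}\rho_BA^2}{2m}+\operatorname{tr}(\rho x^2)\sum_{\omega_k\le1}\nu_k\le C\tau\ln\frac1\tau .$$

By Eq. (S2), the relative entropy satisfies $D(\sigma\|\varrho)\le\beta\delta_\tau$. The standard inequality $\|\sqrt\sigma-\sqrt\varrho\|^2\le D(\sigma\|\varrho)$ and the bound $\|\sqrt\sigma-\Omega\|\le2\|xA\,\Omega\|$ give $\|\Psi-\Omega\|\to0$.

The Gibbs variational principle gives $\mathcal F(\epsilon)\le\mathcal F(0)-\epsilon\operatorname{tr}\varrho H_0$. Hence

$$\epsilon\operatorname{tr}\varrho H_0\le\mathcal F_S(0)-\mathcal F_S(\epsilon)+\delta_\tau .$$

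Letting $\tau\to0$ and then $\epsilon\downarrow0$ yields $\limsup\operatorname{tr}\varrho H_0\le\operatorname{tr}\rho H_0$. Since $\|H_0\Omega\|<\infty$, expanding the square shows that $\|(H_0+C)^{1/2}(\Psi-\Omega)\|\to0$. This is (a).

(b), (c) Write $H=H_0^{\rm tot}$. For $0\le\lambda\le\beta/2$, let

$$O_\lambda=(\operatorname{tr}e^{-\beta H})^{-1/2}\,e^{-\lambda H}Oe^{-(\beta/2-\lambda)H}.$$

For self-adjoint $O$ we have $\|O_\lambda\|\le\|O\Psi\|$, by the weighted arithmetic–geometric mean inequality in the eigenbasis of $H$. Also $\partial_\lambda O_\lambda=[O,H]_\lambda$ and $[b_k,H]=\omega_k(b_k-g_kx)$. Integrating in $\lambda$ gives

$$b_k\Psi-e^{-\beta\omega_k/2}\Psi b_k=g_k\omega_k\int_0^{\beta/2}e^{-\omega_k\lambda}x_\lambda\,d\lambda. \tag{S3}$$

It follows that $\|\tilde\alpha_k\Psi\|^2=\|\alpha_k\Psi\|^2\le Cg_k^2\tanh(\beta\omega_k/4)$. The sum over $k$ is $O(\tau\ln(1/\tau))$, which proves (b). Integrating Eq. (S3) by parts proves (c), with

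$$R_k=-e^{-\beta\omega_k/2}\Psi x+\frac im\int_0^{\beta/2}e^{-\omega_k\lambda}p_\lambda\,d\lambda .$$

(d) Left multiplication by $b_k$ equals $\sqrt{\bar n_k+1}\,\alpha_k+\sqrt{\bar n_k}\,\tilde\alpha_k^\dagger$. Normalized creation and annihilation operators are bounded by $(\mathcal N+1)^{1/2}$, so (d) follows from (b). ∎

### III. The heat of an arbitrary protocol

Let $X(s)$ be the Heisenberg position, with $X(0)=x$ and with $X(1)$ taken after the last pulse. All controls commute with $b_k$, so

$$e^{iz_ks}b_k(s)=b_k+iz_kg_k\int_0^se^{iz_ks'}X(s')\,ds'. \tag{S4}$$

In particular, the operators $c_k'=e^{iz_k}c_k(1)$ satisfy

$$c_k'=c_k-g_k\tilde X(z_k). \tag{S5}$$

The bath exerts the force $\eta=\sum_k\omega_kg_k(c_k+c_k^\dagger)$ on the particle. Equation (S4), Lemma 4(d) and $\int(1+z)\,d\nu<\infty$ give

$$\|\eta(s)\Psi\|\le C\Big(\tau^{-1/2}+\sup_{s'\le s}\|X(s')\Psi\|\Big). \tag{S6}$$

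Admissible forces grow at most linearly, and pulses are bounded on $\mathcal H_+$. Gronwall's inequality for the position and momentum therefore shows that $\sup_s\|X(s)\Psi\|$ stays bounded as $N\to\infty$. This bound depends on the protocol, and we use it only to discard errors that vanish as $N\to\infty$.

Define the heat, the emitted energy and the moments

$$Q=\sum_k\omega_k\big(\|c_k'\Psi\|^2-\|c_k\Psi\|^2\big),\qquad E=\sum_k\nu_k\|\tilde X(z_k)\Psi\|^2,\qquad M_q=\int s^q\,dX\,\Psi .$$

The work is $Q$ plus the change in the particle's energy.

**Lemma 5.** *For every general protocol and all sufficiently large $N$,*

$$\|M_q\|\le C\,3^q\big(\tau^{-1/2}+\sqrt E\big)\quad\text{for all }q\ge0, \tag{S7}$$

$$|Q-E|\le C\sqrt\tau\,\big(1+\sqrt E+\|X(1)\Psi\|\big). \tag{S8}$$

*Proof.* We treat one Cartesian component at a time. Let $f$ be real, smooth and supported in $(-1,2)$. Put

$$|f|_j^2=\int_0^\infty(1+z)\frac{|\hat f(z)|^2}{j(z)}dz,\qquad f_k=\frac h{2\pi}\overline{\hat f(z_k)},\qquad Y=\sum_k\frac{f_k}{g_k}c_k,\qquad Y'=\sum_k\frac{f_k}{g_k}c_k' .$$

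The sums $\sum_k(f_ke^{iz_ks}+{\rm c.c.})$ converge to $f$ in $C^1[0,1]$ as $N\to\infty$. By Eq. (S5), up to an error that vanishes in this limit,

$$\int f\,dX\,\Psi=(Y-Y')\Psi+(Y-Y')^\dagger\Psi .$$

The Cauchy–Schwarz inequality gives $\|(Y-Y')\Psi\|\le C|f|_j\sqrt E$. Since $\omega_k(2\bar n_k+1)\le\omega_k+2/\beta$, Lemma 4 gives $\|Y\Psi\|\le C|f|_j\tau^{-1/2}$. Unitary evolution preserves commutators, so

$$[Y',Y'^\dagger]=[Y,Y^\dagger]=\sum_k|f_k/g_k|^2\le C|f|_j^2/\tau .$$

Now use $\|Y^\dagger\Psi\|^2=\|Y\Psi\|^2+[Y,Y^\dagger]$ and the same identity for $Y'$. This gives

$$\Big\|\int f\,dX\,\Psi\Big\|\le C|f|_j\big(\tau^{-1/2}+\sqrt E\big).$$

Take $f$ equal to $s^q$ times a fixed cutoff that is one on $[0,1]$. By Eq. (4), $|f|_j$ is controlled by a fixed number of derivatives, so $|f|_j\le C3^q$. This proves Eq. (S7) for any finite set of $q$ once $N$ is large. For all sufficiently large $q$, it follows from $\|M_q\|\le2\sup_s\|X(s)\Psi\|$.

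By Eq. (S5),

$$Q-E=-2\operatorname{Re}\sum_k\omega_kg_k\big\langle c_k\Psi,\tilde X(z_k)\Psi\big\rangle .$$

Insert Lemma 4(c). The terms containing $R_k$ contribute at most

$$C\sqrt E\,\Big[\sum_k\nu_k(1+\omega_k)^{-2}\Big]^{1/2}\le C\sqrt{\tau E}.$$

In the other terms, expand $\tilde X(z)\Psi=\sum_q(iz)^qM_q/q!$. Their sum becomes

$$\sum_q\frac{i^q}{q!}\langle\Psi B_q,M_q\rangle,\qquad B_q=\sum_k\omega_kg_ke^{-\beta\omega_k/2}z_k^q\,b_k .$$

We have $z_k^q\le q!\,(4\tau/\beta)^qe^{\beta\omega_k/4}$, so Lemma 4(d) gives $\|\Psi B_q\|\le C\sqrt\tau\,q!\,(4\tau/\beta)^q$. The term $q=0$ is at most $C\sqrt\tau\,(1+\|X(1)\Psi\|)$. By Eq. (S7), the remaining terms sum to at most $C\tau(1+\sqrt E)$. ∎

### IV. Lower bound for all protocols

Take a sequence $\tau\to0$ and any general protocols. We may assume that their work is bounded above. Since $H_{\rm f}\ge p^2/2m+c|x|^2-C$, Eq. (S8) shows that $E$ and the final energy of the particle are bounded. It also gives $Q=E+O(\sqrt\tau)$.

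*The particle undergoes an isometry.* Let $\tilde{\mathcal U}=e^{i\tau H_B}\mathcal U$ and $\Phi=\tilde{\mathcal U}\Psi$. Define

$$\Upsilon(z)=iz\int_0^1e^{izs}X(s)\Psi\,ds=(e^{iz}-1)X(1)\Psi-\big[\tilde X(z)\Psi-M_0\big].$$

Equation (S4) gives

$$\tilde{\mathcal U}^\dagger\alpha_k\Phi=\alpha_k\Psi+\sqrt{\bar n_k+1}\,g_k\Upsilon(z_k),\qquad \tilde{\mathcal U}^\dagger\tilde\alpha_k\Phi=\tilde\alpha_k\Psi-\sqrt{\bar n_k}\,g_k\Upsilon(-z_k). \tag{S9}$$

From Eq. (S7) and the definition of $\Upsilon$, we have two bounds:

$$\|\Upsilon(z)\|\le C\tau^{-1/2}|z|e^{3|z|},\qquad \|\Upsilon(z)\|\le C+\|\tilde X(z)\Psi\| .$$

Recall that $g_k^2=\tau\nu_k/z_k$. The first bound gives $\sum_k\bar n_kg_k^2\|\Upsilon(\pm z_k)\|^2=O(\tau^2)$. Using the first bound for $z_k\le\tau^{1/3}$ and the second for larger $z_k$ gives

$$\sum_kg_k^2\|\Upsilon(z_k)\|^2\le C\sum_{z_k\le\tau^{1/3}}\nu_kz_k+C\tau^{2/3}(1+E)=O(\tau^{2/3}).$$

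With Eq. (S9) and Lemma 4(b), this proves $\|\mathcal N^{1/2}\Phi\|\to0$.

Let $\chi_\tau\otimes\sqrt{\rho_B}$ be the projection of $\Phi$ onto the kernel of $\mathcal N$. Then $\|\Phi-\chi_\tau\otimes\sqrt{\rho_B}\|\to0$. The projection commutes with multiplication by particle operators, so

$$\operatorname{tr}(\chi_\tau^\dagger H_{\rm f}\chi_\tau)\le\operatorname{tr}(\Phi^\dagger H_{\rm f}\Phi)+o(1).$$

Because $\Phi^\dagger\Phi=\varrho$, Lemma 4(a) gives $\chi_\tau^\dagger\chi_\tau\to\rho$ in trace norm. By Lemma 2, along a subsequence $\chi_\tau\to v\sqrt\rho$, and the final particle energy is at least $\operatorname{tr}(v\rho v^\dagger H_{\rm f})-o(1)$.

*The heat is at least the transport cost.* Define

$$\phi_{ln}(s)=\big\langle\,\Psi|l\rangle\langle n|\,,\,X(s)\Psi\big\rangle=\langle l|\operatorname{tr}_B[\Psi X(s)\Psi]|n\rangle .$$

Self-adjointness of $X(s)$ gives $\phi_{nl}=\overline{\phi_{ln}}$. For $l,n<n_0$, the Gram matrix of the vectors $r_l^{-1/2}\Psi|l\rangle\langle n|$ tends to the identity. Apply Bessel's inequality to $\tilde X(z_k)\Psi$ and symmetrize in $l$ and $n$:

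$$E\ge(1-o(1))\sum_{l,n<n_0}\ \frac12\sum_k\nu_k\Big[\frac{|\tilde\phi_{ln}(z_k)|^2}{r_l}+\frac{|\tilde\phi_{ln}(-z_k)|^2}{r_n}\Big].$$

For a fixed protocol, the $\phi_{ln}$ are bounded uniformly in $N$. Any sequence $N\to\infty$ has a subsequence along which they converge weak-$*$ and their endpoint values converge. Their transforms then converge locally uniformly. By Fatou's lemma and Eq. (6), the $(l,n)$ term is at least

$$\ell(1/r_l,1/r_n)\,|\phi_{ln}(1)-\phi_{ln}(0)|^2,$$

up to an error that vanishes as $N\to\infty$.

We have $\phi_{ln}(1)=\langle\Phi|l\rangle\langle n|,x\Phi\rangle$. Lemmas 2 and 4(a) therefore give

$$\phi_{ln}(1)-\phi_{ln}(0)\to\sqrt{r_lr_n}\,(v^\dagger xv-x)_{ln}.$$

Symmetry and homogeneity give $r_lr_n\,\ell(1/r_l,1/r_n)=\ell(r_l,r_n)$. Letting $n_0\to\infty$ shows that $\liminf E$ is at least the sum in Eq. (7). The initial particle energy converges by Lemma 4(a). Hence $\liminf W\ge\mathcal J(v)\ge\min\mathcal J$.

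### V. Potential protocols that approach the bound

A *gate* is a unitary $e^{i\theta(x)}$ or $e^{i\theta(p)}$ with $\theta$ admissible. Let $\mathcal G$ be the group generated by the gates. Its elements are bounded on $\mathcal H_+$. The construction combines universality of continuous-variable gates [28] with averaging by fast switching [29].

**Lemma 6.** *(a) If $G$ is simple, then $e^{iG}$ is a strong limit on $\mathcal H_+$ of a uniformly bounded sequence in $\mathcal G$.*

*(b) If $K$ is a vector of bounded self-adjoint operators, then $(x+K)\sqrt\rho$ lies in the closed convex hull of $\{u^\dagger xu\sqrt\rho:u\in\mathcal G\}$.*

*Proof.* Quadratic gates generate all linear canonical transformations. Hence $\mathcal G$ contains $e^{i\lambda\cos(y+c)}$ for all real $\lambda,c$ and every real combination $y=\zeta\cdot x+\zeta'\cdot p$.

A simple operator is an integral of the Weyl operators $e^{iy}$ against a Schwartz function of $(\zeta,\zeta')$. Take Riemann sums, symmetric under $y\to-y$ and avoiding $\zeta'=0$. They are real linear combinations of operators $\cos(y+c)$. They converge strongly, with uniformly bounded norms, on both $L^2$ and $\mathcal H_+$. Exponentiating and applying the Lie product formula for bounded operators on $\mathcal H_+$ proves (a).

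For (b), note that the set $\{u^\dagger xu\}$ contains $B[x+\lambda\zeta'\sin(y+c)]$ for every invertible real matrix $B$. Given a unit vector $e$, choose $B$ such that $B\zeta'$ is parallel to $e$ and $2-B$ is invertible. Averaging with $(2-B)x$ gives $x+\lambda'e\sin(y+c)$, with $\lambda'$ arbitrary. The convex hull therefore contains $x$ plus any finite sum of such terms. This proves (b) when the components of $K$ are simple. Every bounded self-adjoint operator is a bounded strong limit of simple ones, which gives the general case. ∎

*A nearly optimal list of gates.* For a path of particle operators $A(s)$, let

$$\mathcal E[A]=\int_0^\infty\|\tilde A(z)\sqrt\rho\|^2\,d\nu(z).$$

This functional has the following continuity property. Suppose that the paths $A_i\sqrt\rho$ are bounded in $L^2(0,1)$, that their endpoint values converge to those of $A\sqrt\rho$, and that $\int_0^1e^{izs}(A_i-A)\sqrt\rho\,ds\to0$ for each $z$. Then $\mathcal E[A_i]\to\mathcal E[A]$. To see this, use dominated convergence for $z\le Z$. For $z>Z$, use Plancherel's theorem and $z^2j(z)\le C/Z$.

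Fix $\epsilon>0$. By Lemma 3, choose $U=e^{iG}$ with $G$ simple and $\mathcal J(U)\le\min\mathcal J+\epsilon$. The operator $K=U^\dagger xU-x$ is bounded. Put

$$A(s)=x+\sum_{l,n}K_{ln}\,\phi_{ln}(s)\,|l\rangle\langle n| .$$

For $l,n<n_0$, choose $\phi_{ln}=\overline{\phi_{nl}}$ nearly optimal for $\ell(r_n,r_l)$. When $l=n$ it can be taken real, by convexity. For all other pairs set $\phi_{ln}(s)=s$. Then $A(s)-x$ is bounded and self-adjoint, and

$$\mathcal E[A]=\sum_{l,n}r_n|K_{ln}|^2\int|\tilde\phi_{ln}|^2d\nu\le\sum_{l,n}\ell(r_l,r_n)|K_{ln}|^2+\epsilon$$

for large $n_0$ and sufficiently accurate choices of $\phi_{ln}$.

Approximate $A\sqrt\rho$ in $L^2$ by a step function. Approximate each step by a convex combination from Lemma 6(b), and replace that combination by rapid periodic switching among its members. Approximate the endpoint $U$ by Lemma 6(a). The continuity property then provides a step function $u(s)\in\mathcal G$, with $u(0)=1$, such that

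$$\operatorname{tr}\big[u(1)\rho u(1)^\dagger H_{\rm f}\big]-\operatorname{tr}\rho H_0+\mathcal E[u^\dagger xu]\le\min\mathcal J+3\epsilon. \tag{S10}$$

This is a finite list of gates and rescaled times, and it does not depend on $\tau$.

*Realizing the gates with kicks.* Set $V=0$ during the protocol. A gate $e^{i\theta(x)}$ is already a kick. To realize $e^{i\theta(p)}$, put $\delta=\tau^2$. Let $\mathsf F$ be a free flight of duration $m\delta$, which sends $x\to x+\delta p$. Let $\mathsf L_n$ be the quadratic kick $p\to p-nx/\delta$. Apply, in this order,

$$\mathsf L_1,\quad\mathsf F,\quad e^{i\theta(x/\delta)},\quad\mathsf L_3,\quad\mathsf F,\quad\mathsf L_3,\quad\mathsf F,\quad\mathsf L_2 .$$

Without the third operation, the Heisenberg position moves linearly through the values $x$, $\delta p$, $-x-\delta p$, $x$, and the momentum returns to $p$. The quadratic operations thus compose to the identity, up to a phase. The third operation acts when the position equals $\delta p$, so the whole sequence is $e^{i\theta(p)}$.

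Gates assigned to the same time are performed consecutively, and those at $s=1$ are performed just before the end. Together they occupy a set of $s$ of measure $O(\tau)$.

*Including the bath.* Pass to the interaction picture with respect to $H_B$ and, inside each gate, the quadratic operations above. The evolution then consists of the fixed instantaneous gates, separated by motion under

$$\varepsilon(t)\frac{p^2}{2m}-y(t)\sum_k\omega_kg_k\big(b_ke^{-i\omega_kt}+{\rm h.c.}\big)+y(t)^2\sum_k\nu_k .$$

Here $\varepsilon\in\{0,1\}$ and $y=\lambda_1(t)x+\lambda_2(t)p$, with $|\lambda_{1}|,|\lambda_2|\le1$. Let $\Phi(t)$ be the evolved $\Psi$. Let $\mathcal V$ propagate from $t_0$ to $t$, with no instantaneous gate in between.

If $f$ has a Schwartz kernel, this Hamiltonian maps $f\otimes\sqrt{\rho_B}$ to a vector of norm $O(\tau^{-1/2})$. By Duhamel's formula and density, both $\mathcal V-1$ and $\mathcal V^\dagger-1$ tend to zero on $f\otimes\sqrt{\rho_B}$, for every Hilbert–Schmidt $f$.

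The Heisenberg equations in this picture are $\dot x=\varepsilon p/m-\lambda_2\eta$ and $\dot p=\lambda_1\eta$. With Eq. (S6) and boundedness of the gates, they give $\|\Phi(t)\|_+\le C$ and

$$\|(x\mathcal V-\mathcal Vx)\Phi(t_0)\|+\|(p\mathcal V-\mathcal Vp)\Phi(t_0)\|\le C\sqrt\tau .$$

Start from Lemma 4(a) and use induction over the finitely many gates. Uniformly outside the gate windows, and at $s=1$, we obtain

$$\|\Phi(s\tau)-u(s)\Omega\|_+\to0,\qquad \|X(s)\Psi-u(s)^\dagger xu(s)\,\Omega\|\to0 .$$

The first limit gives convergence of the final particle energy. Inside the windows $\|X\Psi\|\le C$, so the second limit also holds in $L^2(0,1)$. Bessel's inequality gives

$$h\sum_k\Big\|\int_0^1e^{iz_ks}f(s)\,ds\Big\|^2\le2\pi\int_0^1\|f(s)\|^2ds ,$$

and $z^2j(z)$ is bounded. Hence $E\to\mathcal E[u^\dagger xu]$.

By Eq. (S8), the work converges to the left side of Eq. (S10). Since $\epsilon$ is arbitrary, this and Sec. IV prove Theorem 1. ∎

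### VI. Translated and deformed traps

The state $v\rho v^\dagger$ has the same entropy as $\rho$. The Gibbs variational principle therefore gives

$$\operatorname{tr}(v\rho v^\dagger H_0)\ge\operatorname{tr}\rho H_0. \tag{S11}$$

For small $|\epsilon|$, the map $x\mapsto x+\epsilon\Delta F(x)$ is a diffeomorphism. Let $v$ be the unitary that implements it. The left side of Eq. (S11) is twice differentiable in $\epsilon$ and minimal at zero. The bracket in Eq. (8) is thus

$$\langle V_{\rm f}-V_0\rangle-\epsilon\langle|\Delta F|^2\rangle+\mu\epsilon^2\|\Delta F\|_\rho^2+O(\epsilon^2),$$

with an error independent of $\mu$. For $\Delta F\not\equiv0$, optimizing over $\epsilon=O(1/\mu)$ gives

$$\liminf_{\mu\to\infty}4\mu W^*_{\rm saved}\ge\langle|\Delta F|^2\rangle^2\big/\|\Delta F\|_\rho^2. \tag{S12}$$

In the rest of this section, $K=v^\dagger xv-x$.

(i) For constant $\Delta F$, Eq. (S11) bounds the saved work by $\Delta F\cdot\langle K\rangle-\mu\|K\|_\rho^2$. Keeping only the diagonal terms shows that $\|K\|_\rho^2\ge|\langle K\rangle|^2$. So the saved work is at most $|\Delta F|^2/(4\mu)$. This matches Eq. (S12), or the choice $v=1$ if $\Delta F=0$.

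(ii) The strict inequality between the logarithmic and arithmetic means gives $\|\Delta F\|_\rho^2<\langle|\Delta F|^2\rangle$, unless $\Delta F$ has no matrix elements between different energies. The ground state is nondegenerate and strictly positive. In the exceptional case it is an eigenfunction of each component of $\Delta F(x)$, so $\Delta F$ is constant. Equation (S12) now gives (ii).

(iii) In a harmonic trap, $x$ connects only levels whose energies differ by $\omega$. For those pairs,

$$\frac{r_l+r_n}2=\Theta\,L(r_l,r_n),\qquad\Theta=\frac{\beta\omega}2\coth\frac{\beta\omega}2 .$$

Hence $\langle x^2\rangle=\Theta\|x\|_\rho^2$ and $|\operatorname{Re}\operatorname{tr}\rho xK|\le\Theta\|x\|_\rho\|K\|_\rho$. Also,

$$\|xv\sqrt\rho\|^2\ge\|(x+K)\sqrt\rho\|^2\ge\langle x^2\rangle+2\operatorname{Re}\operatorname{tr}\rho xK .$$

With Eq. (S11), the saved work is at most

$$\Delta k\,\Theta\|x\|_\rho\|K\|_\rho-\mu\|K\|_\rho^2\le\frac{\Theta\,\langle|\Delta F|^2\rangle}{4\mu}.$$

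This matches Eq. (S12) and proves Eq. (11).

(iv) Put $\psi=v|0\rangle$. Keep only the $l=n=0$ term of the cost, and bound the energy of the other levels below by the ground energy of $H_{\rm f}$. Since $r_0\to1$, this gives the lower bound in Eq. (12).

Conversely, given $\psi$, let $v$ be a unitary that maps $|0\rangle$ to $\psi$ and is the identity on the complement of their span. Then $K$ has finite rank, and $L(r_l,r_n)\to\delta_{l0}\delta_{n0}$ as $\beta\to\infty$. Dominated convergence gives the upper bound. ∎
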